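# Duty Cycle Limits of Fixed-Switching-Frequency DC-DC Converters Without a Compensating Ramp

Claude

*Autonomous unpublished manuscript*

## Abstract

Without a compensating ramp, current mode control becomes unstable near the duty cycle $D=1/2$. This paper asks how far that limit can be moved if any linear combination of the states may be fed to the comparator. Stability means local exponential stability at a given duty cycle, in continuous conduction. Consider a controllable buck converter of any order whose open-loop poles have imaginary parts smaller than half the switching frequency. Its normalized ramp slope is shown to equal a weighted average of the sampled-data return difference over the negative real axis. This identity yields the exact duty cycle limit $D^*$, which depends only on the poles. For undamped poles, $D^*=1/2$. For real nonpositive poles, $D^*\le 1/2+\sigma/8$, where $\sigma$ is the sum of the pole magnitudes times the switching period, and the constant $1/8$ is sharp. For slow poles, the smallest stabilizing ramp is also found. At high switching frequency, controllable second-order converters, including the boost and buck-boost converters, obey the same limit to first order in the period. Two counterexamples show that the limit can fail for a resonance above half the switching frequency and for a third-order boost converter.

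**KEY WORDS:** DC-DC power conversion, subharmonic oscillation, slope compensation, duty cycle limit, sampled-data analysis

## 1 Introduction

Current mode control (CMC) needs a compensating ramp when the duty cycle $D$ exceeds $1/2$ [1]. Fixed-frequency $V^2$ control senses a different signal, yet without a ramp it also requires $D<1/2$ [2]. Fang [3] derived both rules from a single boundary condition and observed that the value $1/2$ is not exact. By [3, Eq. (38)], the equivalent series resistance (ESR) $R_c$ moves the critical duty cycle of a CMC buck converter to about

$$\frac12+\frac{\rho R_cT}{8L},\qquad \rho=\frac{R}{R+R_c},\tag{1}$$

where $T$ is the switching period, $L$ is the inductance, and $R$ is the load.

Two different control schemes therefore meet the same barrier, and a parasitic element shifts it slightly. *Can a better choice of feedback remove the barrier? If not, what determines its position?*

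The earlier results are tests for a *given* controller. Closed-form period-doubling conditions for many loop gains are derived in [3, 4, 5, 6]. A Nyquist-like plot covering the other local instabilities is given in [7], saltation matrices are used in [8], and matrix inequality tests are given in [9]. A limit valid for *all* feedback gains and all system dimensions does not appear to have been reported. The period-doubling boundary alone does not provide one, because a feedback that keeps the sampled-data poles away from $-1$ may push them through another part of the unit circle.

In this paper, the exact limit is derived for the buck converter, provided that no open-loop pole has an imaginary part as large as half the switching frequency. The main step is an identity that expresses the normalized ramp slope in terms of the open-loop and closed-loop poles. Three known tools are used. They are Euler's integral for fractional powers (see [10] for operators), the description of stable polynomials by Fam and Meditch [11], and the simplest case of variation diminishing [12]. The polynomials $(z+r)^k(z-r)^{N-k}$ used in the construction are also known, as optimizers of the root radius under one affine constraint [13].

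Section 2 reviews the model. Section 3 derives the identity, and Section 4 derives the limit. Section 5 determines the smallest ramp for slow poles. Sections 6 and 7 treat fast resonances and other topologies. The contributions are collected in Section 8.

## 2 Brief Review of the Model and Its Sampled-Data Dynamics

The unified model of [3, 14] for continuous conduction is used. The state $x\in\mathbf R^N$ includes the power stage and the compensator. In stage $S_i$, $i=1,2$,

$$\dot x=A_ix+B_iu,$$

with $u$ constant. The comparator input is $y=Cx+y_c$, and the ramp is $h(t)=m_a(t \bmod T)$ with $m_a\in\mathbf R$. The clock starts $S_1$. At the first instant when $y\le h$, the converter enters $S_2$, where it is latched until the next clock. The fraction of the period spent in $S_1$ is $D\in(0,1)$. For leading-edge modulation, $D$ should thus be read as the off fraction. Let $D'=1-D$, $d=DT$, and $\omega_s=2\pi/T$.

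Fix a $T$-periodic solution $x^0(t)$ with duty cycle $D$. If there are integrators, the references are assumed to be set so that this solution exists. Let

$$f=\dot x^0(d^-),\qquad \Delta=\dot x^0(d^-)-\dot x^0(d^+),\qquad M=e^{A_1d}e^{A_2(T-d)}.$$

Since $\dot x^0$ has zero mean,

$$\int_{-d}^0e^{A_1t}dt\,f+\int_0^{T-d}e^{A_2t}dt\,(f-\Delta)=0.\tag{2}$$

A *design* is a pair $(C,m_a)$, with the offset $y_c$ chosen so that $y^0(d)=h(d)$. Let $m_1=-Cf$ be the sensed slope just before switching, and let $a=m_a+m_1$. The design is *admissible* if $a>0$ and $y^0(t)>h(t)$ on $[0,d)$, so that the comparator does switch at $t=d$. The sampled-data map then has the Jacobian [3, Eq. (8)]

$$\Phi=e^{A_2(T-d)}(I-\Delta c)e^{A_1d},\qquad c:=-C/a.$$

A design is *stable* if it is admissible and all eigenvalues of $\Phi$ lie in the open unit disk. It is *ramp-free* if $m_a=0$.

Define the normalized ramp slope

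$$\eta:=\frac{m_a}{m_a+m_1}=1-cf.\tag{3}$$

Every row $c$ comes from a design with $a=1$, namely $C=-c$ and $m_a=1-cf$. Since $\Phi$ is similar to $M(I-\Delta c)$, the return difference at $z=-\lambda$ is

$$Q(\lambda):=\frac{\det(\lambda I+\Phi)}{\det(\lambda I+M)}=1-c(\lambda I+M)^{-1}M\Delta.\tag{4}$$

The S plot of [3] is $S(D)=m_a-aQ(1)$, so the subharmonic oscillation boundary is $Q(1)=0$.

## 3 The Ramp Slope in Terms of the Poles

### 3.1 General Converter

Let $\chi(z)=\det(zI-\Phi)$. If $(M,\Delta)$ is controllable, each real monic $\chi$ of degree $N$ is produced by exactly one $c$. By Ackermann's formula [15],

$$c=\ell_MM^{-1}\chi(M),\tag{5}$$

where the row $\ell_M$ satisfies $\ell_MM^i\Delta=0$ for $0\le i<N-1$ and $\ell_MM^{N-1}\Delta=1$. Thus $c$ and $\eta$ are affine functions of $\chi$. Define

$$\chi_k(z)=(z+1)^k(z-1)^{N-k},\qquad k=0,\dots,N.$$

**Lemma 1** (Fam and Meditch [11]). *If a real monic polynomial $\chi$ of degree $N$ has all its roots in the open unit disk, then $\chi=\sum_k\beta_k\chi_k$ with $\beta_k>0$ and $\sum_k\beta_k=1$. For $N=2$ the converse holds.*

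*Proof.* Write each factor as $z-\zeta=\frac{1-\zeta}2(z+1)+\frac{1+\zeta}2(z-1)$. A real root gives two positive coefficients. A conjugate pair gives the positive coefficients $|1-\zeta|^2/4$, $(1-|\zeta|^2)/2$ and $|1+\zeta|^2/4$. Multiply the factors and compare leading terms. For $N=2$, the $\chi_k$ are the vertices of the usual stability triangle. □

### 3.2 Buck Converter

A *buck converter* here means any model with $A_1=A_2=A$. Then $\Delta=b:=(B_1-B_2)u$, and the converter is called controllable if $(A,b)$ is. In that case, choosing $C$ amounts to choosing the gain and the zeros of the loop.

Write the eigenvalues of $A$ as $-p_i/T$, $i=1,\dots,N$. The main assumption is that their imaginary parts are smaller than $\omega_s/2$:

$$|\operatorname{Im}p_i|<\pi,\qquad i=1,\dots,N.\tag{P}$$

Real poles may be arbitrarily fast. Under (P), $\det(\lambda I+M)=\prod_i(\lambda+e^{-p_i})>0$ for $\lambda\ge0$. Also, $AT$ is the principal logarithm of $M$ and hence a polynomial in $M$. Controllability of $(A,b)$ therefore implies that of $(M,b)$.

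For $0\le\tau\le1$, let

$$\varphi_\tau(Z)=\Big(\int_0^1e^{Zt}dt\Big)^{-1}\int_\tau^1e^{Zt}dt,\qquad \mu(\tau)=1-c\,\varphi_\tau(AT)b.$$

These are defined unless some $p_i$ is a nonzero multiple of $2\pi j$. Multiplying (2) by $e^{Ad}$ gives $f=\varphi_D(AT)b$, so that

$$\eta=\mu(D).\tag{6}$$

During $S_1$,

$$\dot x^0(\tau T)=e^{AT(\tau-D)}f=[\varphi_\tau(AT)-\varphi_{\tau+D'}(AT)]b.$$

Integrating backward from the switching instant gives, for $0\le\tau\le D$,

$$\begin{aligned}\frac{y^0(\tau T)-h(\tau T)}{aT}&=\int_\tau^D[\eta+\mu(t+D')-\mu(t)]\,dt\\&=\eta\,(D-\tau)+\int_D^1\mu(t)\,dt-\int_\tau^{\tau+D'}\mu(t)\,dt.\end{aligned}\tag{7}$$

For $0<\tau<1$, define a measure on $\lambda>0$ by

$$d\nu_\tau(\lambda)=\frac{\sin\pi\tau}{\pi}\,\frac{\lambda^{\tau-1}}{1+\lambda}\,d\lambda.$$

**Theorem 1.** *In a buck converter satisfying (P), every design with $a>0$ has $\mu(\tau)=\int Q\,d\nu_\tau$ for $0<\tau<1$. In particular,*

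$$\frac{m_a}{m_a+m_1}=\frac{\sin\pi D}{\pi}\int_0^\infty\frac{\det(\lambda I+\Phi)}{\det(\lambda I+e^{AT})}\,\frac{\lambda^{D-1}}{1+\lambda}\,d\lambda.\tag{8}$$

*Proof.* Euler's integral states that

$$\int_0^\infty\frac{\lambda^{\tau-1}}{\lambda+e^z}\,d\lambda=\frac{\pi e^{(\tau-1)z}}{\sin\pi\tau},\qquad|\operatorname{Im}z|<\pi.$$

Taking $z=0$ shows that $\nu_\tau$ is a probability measure. For $z\neq0$, partial fractions give

$$\int\frac{e^z}{\lambda+e^z}\,d\nu_\tau=\frac{e^z-e^{\tau z}}{e^z-1}=\varphi_\tau(z).\tag{9}$$

It follows that

$$\int(\lambda I+e^Z)^{-1}e^Z\,d\nu_\tau=\varphi_\tau(Z)\tag{10}$$

for invertible diagonalizable $Z$ with spectrum in the strip $|\operatorname{Im}z|<\pi$. By continuity, (10) holds for every $Z$ with spectrum in the strip. Take $Z=AT$ and use (4) and (6). □

*Remarks:*

(a) The S plot examines $Q$ at the single point $\lambda=1$. By (8), an average of $Q$ over all $\lambda>0$ is fixed by the normalized ramp slope.

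(b) If $m_a=0$, then $Q$ must change sign. Under (P), a ramp-free buck converter therefore always has a negative real sampled-data pole, and it cannot be deadbeat.

### 3.3 A Test for Admissibility

Pole placement may produce a signal $y^0(t)$ that reaches the ramp too early. The next lemma gives a condition that excludes this. A bounded continuous function $g$ on $(0,\infty)$ is said to *cross once* if, for some $\lambda_0>0$, it is negative on $(0,\lambda_0)$ and positive on $(\lambda_0,\infty)$.

**Lemma 2.** *(a) If $g$ crosses once, then $\int g\,d\nu_\tau$ has the sign of a strictly increasing function of $\tau\in(0,1)$.*

*(b) In a buck converter satisfying (P), a design with $a>0$ is admissible if $\eta\ge0$ and $Q-\eta$ crosses once.*

*Proof.* (a) Multiplying the integral by $\pi\lambda_0^{-\tau}/\sin\pi\tau$ gives

$$\int_0^\infty g(\lambda)\Big(\frac\lambda{\lambda_0}\Big)^\tau\frac{d\lambda}{\lambda(1+\lambda)}.$$

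The integrand increases strictly with $\tau$ for every $\lambda\ne\lambda_0$.

(b) By (a), Theorem 1 and (6), $\mu-\eta$ is negative on $(0,D)$ and positive on $(D,1)$. Among the subintervals of $[0,1]$ of length $D'$, the interval $[D,1]$ is therefore the only one that maximizes the integral of $\mu$. Hence (7) is positive for $\tau<D$. □

## 4 Duty Cycle Limit of the Buck Converter

### 4.1 Exact Limit

Let $\eta_k(D)$ be the right side of (8) for $\chi=\chi_k$:

$$\eta_k(D)=\int Q_k\,d\nu_D,\qquad Q_k(\lambda)=\frac{(\lambda-1)^k(\lambda+1)^{N-k}}{\prod_i(\lambda+e^{-p_i})}.\tag{11}$$

For even $k$, $\eta_k>0$. For odd $k$, $Q_k$ crosses once. The measure $\nu_D$ concentrates at $0$ as $D\to0$ and at $\infty$ as $D\to1$, so $\eta_k$ then has the limits $Q_k(0)<0$ and $1$. By Lemma 2(a), it has exactly one zero $D_k\in(0,1)$. It is negative below $D_k$ and positive above. Define

$$D^*=\max\{D_k:\ k\text{ odd},\ 1\le k\le N\}.\tag{12}$$

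This number depends only on $p_1,\dots,p_N$.

**Theorem 2.** *Consider a buck converter satisfying (P).*

*(a) If $D\ge D^*$, every stable design has $m_a>0$.*

*(b) If $D<D^*$ and the converter is controllable, a stable ramp-free design exists.*

*Proof.* (a) By Lemma 1 and (8), a stable design has

$$\eta=\sum_k\beta_k\eta_k(D),\qquad\beta_k>0,\quad\sum_k\beta_k=1.\tag{13}$$

For $D\ge D^*$, every term is nonnegative and the term $k=0$ is positive.

(b) Choose an odd $k$ with $\eta_k(D)<0$. For $0\le r\le1$, use (5) to assign $\chi=(z+r)^k(z-r)^{N-k}$. Then

$$Q(\lambda)=\frac{(\lambda-r)^k(\lambda+r)^{N-k}}{\det(\lambda I+M)}.$$

By (8), $\eta$ is continuous in $r$, positive at $r=0$, and negative at $r=1$. Hence $\eta=0$ for some $r\in(0,1)$. For this $r$, $Q$ crosses once, so the design is admissible by Lemma 2(b). Its poles have modulus $r<1$. □

*Remarks:*

(a) The Jacobian depends on the switching function only through its gradient at $x^0(d)$. Part (a) therefore also holds when $y$ is any smooth nonlinear function of $x$.

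(b) The design in part (b) depends on $D$. No claim is made about its region of attraction.

### 4.2 Effect of Damping

Define the total damping per period as

$$\sigma=\sum_ip_i=-T\operatorname{tr}A.$$

**Theorem 3.** *Assume (P) and $\operatorname{Re}p_i\ge0$ for all $i$.*

*(a) If $\sigma=0$, then $D^*=1/2$, whatever the order $N$.*

*(b) If $|\operatorname{Im}p_i|\le\pi/2$ for all $i$, then $D^*=D_1$, adding integrators does not change $D^*$, and*

$$\frac12\le D^*\le\frac12+\frac12\sum_i\operatorname{Re}\tanh\frac{p_i}2.\tag{14}$$

*(c) If all poles are real and $\sigma>0$, then $D^*<1/2+\sigma/8$.*

*(d) For fixed $A$ and $T\to0$,*

$$D^*=\frac12-\frac{T\operatorname{tr}A}{8}+O(T^3).\tag{15}$$

*In particular, the constant $1/8$ in (c) cannot be reduced.*

*Proof.* Put $\lambda=e^{2\xi}$ and $\varepsilon=2D-1$. Then

$$d\nu_D=\frac{\sin\pi D}\pi e^{\varepsilon\xi}\operatorname{sech}\xi\,d\xi,\qquad Q_k=e^{\sigma/2}w(\xi)\tanh^k\xi,\qquad w(\xi)=\prod_i\frac{\cosh\xi}{\cosh(\xi+p_i/2)}>0.$$

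For $\xi\ge0$, write $w(\pm\xi)=W(\xi)e^{\mp\psi(\xi)}$, where

$$W(\xi)=\sqrt{w(\xi)w(-\xi)},\qquad\psi(\xi)=\frac12\sum_i\ln\left|\frac{\cosh(\xi+p_i/2)}{\cosh(\xi-p_i/2)}\right|.$$

For odd $k$, $\eta_k(D)$ is then a positive multiple of

$$\int_0^\infty\tanh^k\xi\,\operatorname{sech}\xi\;W(\xi)\sinh\big(\varepsilon\xi-\psi(\xi)\big)\,d\xi.\tag{16}$$

(a) If $\sigma=0$, all $p_i$ are imaginary and $\psi=0$. Thus (16) has the sign of $\varepsilon$, and every $D_k$ equals $1/2$.

(b) A pole $p=\alpha+j\theta$ contributes $\frac14[G(2\xi+\alpha)-G(2\xi-\alpha)]\ge0$ to $\psi$, where $G(t)=\ln(\cosh t+\cos\theta)$. For $\cos\theta\ge0$, the function

$$G''(t)=\frac{\cos\theta}{\cosh t+\cos\theta}+\frac{\sin^2\theta}{(\cosh t+\cos\theta)^2}$$

decreases with $|t|$. Hence $\psi$ is concave on $[0,\infty)$, and $\varepsilon\xi-\psi(\xi)$ is convex and vanishes at zero. There is therefore a point $\xi_0\in[0,\infty]$ such that the integrand of (16) is nonpositive before $\xi_0$ and nonnegative after it.

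Since $\tanh^{k-1}\xi$ is nondecreasing, the integral (16) is at least $\tanh^{k-1}\xi_0$ times its value for $k=1$. Thus $\eta_1\ge0$ implies $\eta_k\ge0$, which gives $D^*=D_1$. An extra pole at zero leaves $Q_1$ unchanged. Finally, (14) follows from (16) and

$$0\le\psi(\xi)\le\psi'(0)\,\xi,\qquad\psi'(0)=\sum_i\operatorname{Re}\tanh(p_i/2).$$

(c) The claim is trivial for $\sigma\ge4$. Otherwise, it suffices to show that $\eta_1>0$ at $\varepsilon=\sigma/4<1$. For $\xi\ge0$,

$$\tanh(\xi+t)+\tanh(\xi-t)=\frac{2\sinh2\xi}{\cosh2\xi+\cosh2t}\le2\tanh\xi.$$

Integrating over $0\le t\le p_i/2$ and summing over $i$ gives $\psi(\xi)\le(\sigma/2)\tanh\xi$. Therefore,

$$\varepsilon\xi-\psi(\xi)\ge\varepsilon V(\xi),\qquad V(\xi):=\xi-2\tanh\xi.$$

On $(0,\infty)$, $V$ changes sign once, from negative to positive, at some point $\xi_1$. The function

$$W(\xi)=\prod_i\big(1+\sinh^2(p_i/2)\operatorname{sech}^2\xi\big)^{-1/2}$$

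is nondecreasing. Hence (16) with $k=1$ is at least $W(\xi_1)\langle\sinh\varepsilon V\rangle$, where $\langle\cdot\rangle$ is the mean under the probability density $\tanh\xi\operatorname{sech}\xi$ on $(0,\infty)$.

It remains to examine the odd moments of $V$. The first is $\langle V\rangle=\pi/2-2(\pi/4)=0$. The minimum of $V$ is $\ln(1+\sqrt2)-\sqrt2>-0.6$. For $t>0$, the probability that $V>t$ is at least that of $\xi>t+2$, which is $\operatorname{sech}(t+2)\ge e^{-t-2}$. For odd $n\ge3$, it follows that

$$\langle V^n\rangle\ge\int_0^\infty nt^{n-1}e^{-t-2}dt-0.6^n=n!\,e^{-2}-0.6^n>0.$$

Since $\varepsilon<1$, the series of $\sinh\varepsilon V$ can be averaged term by term. Thus $\langle\sinh\varepsilon V\rangle>0$.

(d) Part (b) applies for small $T$. Hence $2D^*-1$ is the unique zero in $\varepsilon$ of

$$H(\varepsilon,T)=\int_{-\infty}^\infty\tanh\xi\,\operatorname{sech}\xi\;w(\xi)e^{\varepsilon\xi}\,d\xi.$$

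The $p_i$ are proportional to $T$. Thus $H$ is analytic near the origin, and $H(-\varepsilon,-T)=-H(\varepsilon,T)$. Since $w=1-(\sigma/2)\tanh\xi+O(T^2)$ uniformly in $\xi$, the linear part of $H$ is $\pi\varepsilon-\pi\sigma/4$. By the implicit function theorem, the zero is an odd analytic function of $T$, equal to $\sigma/4+O(T^3)$. □

For the usual power stage with output capacitance $C_o$, [3, Eq. (25)] gives $\operatorname{tr}A=-\rho R_c/L-\rho/(RC_o)$. Then (15) reads

$$D^*=\frac12+\frac{\rho R_cT}{8L}+\frac{\rho T}{8RC_o}+O(T^3).$$

The correction in (1) is therefore the contribution of the ESR to the trace. To first order, the best feedback of the power stage states, with any number of integrators, gains only $\rho T/(8RC_o)$ over plain CMC.

### 4.3 Closed Forms

**Corollary 1.** *Under the assumptions of Theorem 3(b), suppose that all poles other than $p_1$ and $p_2$ are zero, with $p_2=0$ if $N=1$. Then*

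$$D^*=\frac12+\frac{\ln\cosh(p_1/2)-\ln\cosh(p_2/2)}{p_1-p_2},\tag{17}$$

*understood as a limit if $p_1=p_2$. For $p_{1,2}=\alpha\pm j\theta$, this is*

$$D^*=\frac12+\frac1\theta\arctan\Big(\tanh\frac\alpha2\,\tan\frac\theta2\Big).\tag{18}$$

*Proof.* With $z_i=e^{-p_i}$, one has $Q_1=(\lambda^2-1)/((\lambda+z_1)(\lambda+z_2))$. For $p_1\ne p_2$, partial fractions and (9) give

$$\eta_1(D)=\frac{(1+z_2)z_2^{D-1}-(1+z_1)z_1^{D-1}}{z_2-z_1},\qquad(1+z_i)z_i^{D-1}=2e^{-(D-1/2)p_i}\cosh\frac{p_i}2.$$

The value (17) lies in $(0,1)$ and makes the numerator vanish, so it is $D_1$. The case $p_1=p_2$ follows by continuity. □

**Example 1.** (*Integrators cannot replace the ramp.*) The power stage of [3, Example 2] has $1/T=300$ kHz, $L=900$ nH, $C_o=990$ μF, $R=0.4$ Ω and $R_c=5$ mΩ. It operates at $D\approx0.6$. Here $\alpha=0.0133$ and $\theta=0.1102$. The CMC estimate (1) is $0.5023$, and the limit (18) is $0.5033$. No feedback of the inductor current, the capacitor voltage and any number of their integrals can stabilize this operating point without a ramp. □

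**Example 2.** (*Fast real poles move the limit.*) In [3], type II and type III loops are reduced at high frequency to an integrator and a pole $\omega_p$. For these two poles and a free numerator, (17) gives

$$D^*=\frac12+\frac{\ln\cosh(\omega_pT/2)}{\omega_pT}.$$

This is $0.577$ for $\omega_p=\omega_s/10$ and $0.793$ for $\omega_p=\omega_s/2$. With a double pole at $\omega_s/2$, the limit rises to $0.959$. □

## 5 Minimum Ramp Slope for Slow Poles

When all $p_i$ are zero, $\eta_k$ reduces to the moment

$$J_k(D)=\int\Big(\frac{\lambda-1}{\lambda+1}\Big)^kd\nu_D.$$

Summing the geometric series and applying Euler's integral gives

$$\sum_{k\ge0}J_kz^k=(1-z)^{-D}(1+z)^{D-1},\qquad|z|<1.\tag{19}$$

Thus $J_0=1$ and

$$J_1=2D-1,\qquad J_2=1-2D+2D^2,\qquad J_3=(2D-1)\big(1-\tfrac23DD'\big).$$

In [3], the polynomial $J_1$ is associated with CMC and $J_2$ with voltage mode control. They are the first two moments of the same distribution.

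**Theorem 4.** *Fix $N$ and $D\in[1/2,1)$, and let $n$ be the largest odd integer not exceeding $N$. For a controllable buck converter of order $N$, let $\eta_{\min}$ be the infimum of $m_a/(m_a+m_1)$ over all stable designs. Then $\eta_{\min}=J_n(D)$ if all poles are zero, and $\eta_{\min}\to J_n(D)$ as $\max_i|p_i|\to0$.*

*Proof.* By (16) with $\psi=0$ and $\varepsilon\ge0$, the odd moments are nonincreasing in $k$. By (19), $J_k-J_{k-1}$ is the coefficient of $z^k$ in $\exp(-2D'\operatorname{artanh}z)$, which is positive for even $k\ge2$. Also $J_0>J_1$. Hence $\min_{k\le N}J_k=J_n$. Since $\eta_k\to J_k$ as the poles tend to zero, (13) gives the lower bound.

For the upper bound, first let all poles be zero and take $\chi=\chi_n$. Then $Q$ increases strictly from $-1$ to $1$, and $\eta=J_n\in[0,1)$. By Lemma 2(b), this design is admissible. The quotient of (7) by $D-\tau$ tends to $1$ as $\tau\to D$, so it has a positive lower bound on $[0,D)$.

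By Theorem 1 and the first line of (7), this quotient changes by at most $3\delta$ if $Q$ changes by at most $\delta$ on $[0,\infty)$. Now assign $\chi=(z+r)^n(z-r)^{N-n}$ with $r<1$. As $r\to1$ and the poles tend to zero, $Q$ converges uniformly to the function just considered. These designs are therefore eventually stable, and their $\eta$ tends to $J_n$. □

*Remarks:*

(a) For $N\le2$, the limiting ramp slope is $m_1(2D-1)/(2D')$. With $m_2:=m_1D/D'$, this is the textbook value $(m_2-m_1)/2$. In the slow-pole limit, the textbook rule is thus optimal among all loops of order two.

(b) For $D>1/2$, loops of order three or more can use a smaller ramp. The improvement is slow: Darboux's method applied to (19) gives $J_n\sim(2n)^{D-1}/\Gamma(D)$.

## 6 Resonance Above Half the Switching Frequency

By Theorem 3(a), an undamped resonance at $\omega_0<\omega_s/2$ has the limit $1/2$. The next result shows that the limit jumps to nearly $1$ when $\omega_0$ passes $\omega_s/2$. The constant $\pi$ in (P) is therefore sharp.

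**Theorem 5.** *Consider a controllable buck converter with $N=2$ and poles $\pm j\omega_0$, where $\omega_s/2<\omega_0<\omega_s$. A stable ramp-free design exists if and only if*

$$D<\frac12+\frac{\omega_s}{4\omega_0}.\tag{20}$$

*Proof.* Let $\theta=\omega_0T\in(\pi,2\pi)$. The eigenvalues $e^{\pm j\theta}$ of $M$ are distinct, so $(M,b)$ is controllable. Equations (6) and (7) remain valid. Since $\varphi_\tau(AT)=(M-I)^{-1}(M-e^{\tau AT})$, the function $\mu(\tau)$ is the constant $Q(-1)$ plus a sinusoid of frequency $\theta$. It is determined by $\mu(0)=Q(0)$ and $\mu(1)=1$. With $\vartheta=\theta(\tau-1/2)$, the polynomials $\chi_0,\chi_1,\chi_2$ give

$$\mu_0=\frac{\cos\vartheta}{\cos(\theta/2)},\qquad\mu_1=\frac{\sin\vartheta}{\sin(\theta/2)},\qquad\mu_2=\frac{1-\cos(\theta/2)\cos\vartheta}{\sin^2(\theta/2)}.$$

Here $|\vartheta|<\pi$ and $\cos(\theta/2)<0<\sin(\theta/2)$. Thus $\mu_2>0$, and $\mu_1(D)<0$ exactly when $D<1/2$. For $D\ge1/2$, $\mu_0(D)<0$ exactly when (20) holds. Positive weights with $\sum_k\beta_k\mu_k(D)=0$ therefore exist if and only if (20) holds. By Lemma 1, it remains only to show that such weights give an admissible design.

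The functions $\mu_0$ and $\mu_2$ are even about $\tau=1/2$, and $\mu_1$ is odd. By (7),

$$\frac{y^0(0)-y^0(d)}{aT}=2\beta_1\int_D^1\mu_1\,d\tau=2\beta_1\frac{\cos(\theta(D-1/2))-\cos(\theta/2)}{\theta\sin(\theta/2)}>0.$$

On $[0,d]$, the function $y^0(t)-y^0(d)$ is a constant plus a sinusoid, over less than one full cycle. It has at most two zeros there, counted with multiplicity, and one of them is the simple zero at $d$. It is positive at $0$ and just before $d$, so the number of its zeros in $(0,d)$ is even. That number must be zero. □

## 7 Boost and Other Converters

### 7.1 General Converter at High Switching Frequency

Now allow $E:=A_1-A_2\ne0$. Define the averaged quantities

$$\bar A=DA_1+D'A_2,\qquad\bar x=-\bar A^{-1}(DB_1+D'B_2)u,\qquad\Delta_0=E\bar x+(B_1-B_2)u.$$

Assume that $\bar A$ is invertible and $(\bar A,\Delta_0)$ is controllable. For small $T$, the periodic solution is unique and $x^0(t)=\bar x+O(T)$. Hence $\Delta=\Delta_0+O(T)$. Let the row $\ell$ satisfy $\ell\bar A^i\Delta_0=0$ for $0\le i<N-1$ and $\ell\bar A^{N-1}\Delta_0=1$. Put

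$$\kappa=\ell(\bar AE-2E\bar A)\Delta_0.$$

**Lemma 3.** *For small $T$, the pair $(M,\Delta)$ is controllable, and the design with characteristic polynomial $\chi$ satisfies*

$$c=T^{1-N}\big[\chi(1)\ell+O(T)\big],\tag{21}$$

$$\eta=\int Q\,d\nu_D-T^{3-N}\Big[\frac{(DD')^2}{12}\,\kappa\,\chi(1)+O(T)\Big].\tag{22}$$

*The estimates are uniform over all $\chi$ with roots in the closed unit disk, and over compact sets of $D$ on which the two assumptions hold.*

*Proof.* One has $(M-I)/T=\bar A+O(T)$, which gives controllability. The conditions defining $\ell_M$ are unchanged when $M^i$ is replaced by $(M-I)^i$. Hence $T^{N-1}\ell_M=\ell+O(T)$, and (5) gives (21).

Let $Z=T\bar A$ and $X=TDD'E$, so that $A_1d=DZ+X$ and $A_2(T-d)=D'Z-X$. Write the two integrals in (2) as $DTU_1$ and $D'TU_2$. Solving (2) gives

$$f=D'\Delta+DD'(DU_1+D'U_2)^{-1}(U_2-U_1)\Delta.$$

The exponential series gives

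$$U_2-U_1=\frac Z2+\frac{(D'-D)Z^2-ZX-XZ}6+O(T^3),$$

$$DU_1+D'U_2=I+\frac{(D'-D)Z-X}2+O(T^2).$$

Therefore,

$$f=D'\Delta+DD'\Big[\frac Z2+\frac{(D-D')Z^2}{12}+\frac{XZ-2ZX}{12}\Big]\Delta+O(T^3).$$

By the Baker-Campbell-Hausdorff formula, $\log M=Z+(XZ-ZX)/2+O(T^3)$. Expanding (9) then gives

$$\varphi_D(\log M)=D'I+DD'\Big[\frac Z2+\frac{(D-D')Z^2}{12}+\frac{XZ-ZX}4\Big]+O(T^3).$$

Comparing the last two equations,

$$f=\varphi_D(\log M)\Delta+\frac{T^2(DD')^2}{12}(\bar AE-2E\bar A)\Delta_0+O(T^3).$$

Substitute this into (3), and use (4), (10) and (21). □

The second term of (22) is the departure from the identity (8). It tends to zero with $T$ for $N=2$, but in general not for $N=3$.

### 7.2 Second-Order Converters

**Theorem 6.** *Let $N=2$. Let $D$ range over a compact subinterval of $(0,1)$ on which $\bar A$ is invertible and $(\bar A,\Delta_0)$ is controllable. There is a constant $K$ such that, for all sufficiently small $T$, a stable ramp-free design exists if*

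$$D<\frac12-\frac{T\operatorname{tr}\bar A}8-KT^2,$$

*and none exists if*

$$D>\frac12-\frac{T\operatorname{tr}\bar A}8+KT^2.$$

*Proof.* Let $\eta_k$ now denote the value of $\eta$ for $\chi=\chi_k$. By (22), $\eta_0=1+O(T)$ and $\eta_2=J_2+O(T)$. Both are positive for small $T$.

The eigenvalues of $M$ are $e^{-p_i}$, with $p_i=O(T)$ and $p_1+p_2=\sigma:=-T\operatorname{tr}\bar A$. Uniformly in $\lambda$,

$$Q_1=\frac{\lambda-1}{\lambda+1}\Big(1+\frac\sigma{\lambda+1}\Big)+O(T^2).$$

Since $\chi_1(1)=0$, (22) gives

$$\begin{aligned}\eta_1&=J_1+\frac\sigma2(J_1-J_2)+O(T^2)=2D-1-\sigma D'^2+O(T^2)\\&=(2+O(T))\Big(D-\frac12-\frac\sigma8\Big)+O(T^2).\end{aligned}$$

It suffices to show that a stable ramp-free design exists exactly when $\eta_1<0$.

If $\eta_1\ge0$, Lemma 1 shows that every stable design has $\eta>0$. If $\eta_1<0$, choose $\beta_2\in(0,T)$ so small that $(1-\beta_2)\eta_1+\beta_2\eta_2<0$. Then split $1-\beta_2$ into positive weights $\beta_0$ and $\beta_1$ so that $\eta=0$. By Lemma 1, the poles lie in the open unit disk. Since $\chi(1)=4\beta_2=O(T)$, (21) gives $c=O(1)$. Hence $c\dot x^0(t)=cf+O(T)=1+O(T)$ on $[0,d)$. Thus $y^0$ decreases strictly during $S_1$, and the design is admissible. □

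The ideal boost and buck-boost converters satisfy the assumptions for all $D$. In units where $L=C_o=1$, with load conductance $\gamma>0$, both have

$$\bar A=\begin{bmatrix}0&-D'\\D'&-\gamma\end{bmatrix},\qquad\Delta_0=\begin{bmatrix}\delta_1\\-\delta_2\end{bmatrix},\qquad\delta_1,\delta_2>0.$$

Then $\det[\Delta_0,\bar A\Delta_0]=D'(\delta_1^2+\delta_2^2)+\gamma\delta_1\delta_2>0$. In physical units, their limit is $1/2+T/(8RC_o)+O(T^2)$.

### 7.3 Boost Converter with a Current Filter

In the buck converter, a slow filter moves the limit only by $O(T)$. The boost converter behaves differently.

**Theorem 7.** *Consider an ideal boost converter with a resistive load and one compensator state $\dot v_e=i_L-\omega_pv_e$, where $i_L$ is the inductor current. Fix any $D\in(0,1)$. If $\omega_p$ exceeds $2/(RC_o)$ by a sufficiently small amount, then a stable ramp-free design exists for all sufficiently small $T$.*

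*Proof.* Choose units in which $L=C_o=1$ and the averaged output voltage is $1$. Let $\gamma=1/R$, and let $q=\gamma/D'$ be the averaged inductor current. For the state $(i_L,v_C,v_e)$,

$$\bar A=\begin{bmatrix}0&-D'&0\\D'&-\gamma&0\\1&0&-\omega_p\end{bmatrix},\qquad E=\begin{bmatrix}0&1&0\\-1&0&0\\0&0&0\end{bmatrix},\qquad\Delta_0=\begin{bmatrix}1\\-q\\0\end{bmatrix}.$$

The row $\tilde\ell=[\,q,\ 1,\ -D'(1+2q^2)\,]$ annihilates the independent vectors $\Delta_0$ and $\bar A\Delta_0$. Direct multiplication gives

$$\tilde\ell\bar A^2\Delta_0=D'(1+2q^2)(\omega_p-2\gamma),\qquad\tilde\ell E\Delta_0=-(1+q^2),$$

$$\tilde\ell\bar AE\Delta_0=2D'q(1+q^2),\qquad\tilde\ell E\bar A\Delta_0=D'q^3.$$

For $\omega_p>2\gamma$, the assumptions of Lemma 3 therefore hold, with

$$\ell E\Delta_0<0,\qquad\kappa=\frac{2q}{(1+2q^2)(\omega_p-2\gamma)}.$$

Take $\omega_p$ close enough to $2\gamma$ that $(DD')^2\kappa\ge12$. Assign $\chi=(z-r)^3$. By (22),

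$$\eta=\int\Big(\frac{\lambda+r}{\lambda+1}\Big)^3d\nu_D-\frac{(DD')^2\kappa}{12}(1-r)^3+O(T).$$

For small $T$, this is negative at $r=0$ and positive at a fixed $r_0<1$ close to $1$. Hence $\eta=0$ for some $r\in(0,r_0)$.

It remains to check admissibility. One has $f=D'\Delta_0+O(T)$ and $\ell A_1\Delta_0=\ell(\bar A+D'E)\Delta_0=D'\ell E\Delta_0$. By (21), for $0\le t<d$ and small $T$,

$$c\dot x^0(t)=ce^{A_1(t-d)}f=1+\frac{t-d}{T^2}\big[(1-r)^3D'^2\,\ell E\Delta_0+O(T)\big]>1.$$

Thus $y^0$ decreases strictly during $S_1$. □

The normalized gain $c$ in this construction grows like $T^{-2}$, and the comparator crossing becomes nearly tangential. Theorem 7 is a counterexample to a topology-independent limit, and is not proposed as a practical design.

## 8 Conclusion and Contributions

For a controllable buck converter satisfying (P), the range of duty cycles that can be locally stabilized without a ramp is fixed by the open-loop poles. No choice of gains or zeros can enlarge it. Four contributions support and delimit this conclusion.

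First, the identity (8) expresses the normalized ramp slope as an average of the return difference. It holds under (P) for any order, without a small-ripple approximation.

Second, the exact limit is (12), with the closed forms (17) and (18) for the one- and two-pole cases of Corollary 1. It equals $1/2$ for undamped poles and is at most $1/2+\sigma/8$ for real nonpositive poles. The ESR correction found in [3] is one term of the trace formula (15).

Third, for slow poles and $D\ge1/2$, the infimum of the normalized stabilizing ramp slope is the moment $J_n(D)$. This recovers the textbook slope rule at orders one and two, and shows how much higher orders can improve on it.

Fourth, at high switching frequency the limit extends, to first order in $T$, to second-order converters whose averaged model is nonsingular and controllable. It can fail for a resonance above half the switching frequency and for a third-order boost converter.

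All results concern local stability at a given duty cycle. Large-signal behavior, and the range of duty cycles covered by one fixed design, are not addressed.

## References

[1] R. W. Erickson and D. Maksimović, *Fundamentals of Power Electronics*, 2nd ed., Kluwer, 2001.

[2] R. Redl and J. Sun, "Ripple-based control of switching regulators: an overview," *IEEE Trans. Power Electronics*, vol. 24, 2009.

[3] C.-C. Fang, "Boundary conditions of subharmonic oscillations in fixed-switching-frequency DC-DC converters," arXiv:1202.4232, 2012.

[4] C.-C. Fang, "Closed-form critical conditions of subharmonic oscillations for buck converters," arXiv:1203.5612, 2012.

[5] C.-C. Fang, "Unified subharmonic oscillation conditions for peak or average current mode control," arXiv:1310.7433, 2013.

[6] A. El Aroudi, "A new formal approach for predicting period doubling bifurcations in switching converters," arXiv:1204.5140, 2012.

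[7] C.-C. Fang, "Using Nyquist or Nyquist-like plot to predict three typical instabilities in DC-DC converters," arXiv:1204.1815, 2012.

[8] D. Giaouris, S. Maity, S. Banerjee, V. Pickert, and B. Zahawi, "Application of Filippov method for the analysis of subharmonic instability in dc-dc converters," *Int. J. Circuit Theory and Applications*, vol. 37, pp. 899–919, 2009.

[9] A. N. Churilov, "An LMI approach to stability analysis of PWM DC-DC buck converters," arXiv:math/0610664, 2006.

[10] A. V. Balakrishnan, "Fractional powers of closed operators and the semigroups generated by them," *Pacific J. Mathematics*, vol. 10, 1960.

[11] A. T. Fam and J. S. Meditch, "A canonical parameter space for linear systems design," *IEEE Trans. Automatic Control*, vol. 23, 1978.

[12] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[13] V. D. Blondel, M. Gürbüzbalaban, A. Megretski, and M. L. Overton, "Explicit solutions for root optimization of a polynomial family with one affine constraint," *IEEE Trans. Automatic Control*, vol. 57, 2012.

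[14] C.-C. Fang and E. H. Abed, "Sampled-data modeling and analysis of closed-loop PWM DC-DC converters," Tech. Rep. 99-24, Institute for Systems Research, University of Maryland, 1999.

[15] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.
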